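# Global Convergence in Two-Sided Attention Markets: A Sharp Threshold Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an attention market settle when its potential is non-convex? The coupled updates of users, creators and a ranking platform are known to be mirror descent, or a delayed variant of it, on one potential. Convergence has been proved only for convex potentials, or for markets that start near a well-behaved minimizer.

We remove both restrictions and assume no smoothness of the creators' responses. Proportional response converges to a single equilibrium from every start. So does equilibrium response if social influence $r$, quality bias $\alpha$ and popularity bias $\beta$ satisfy $2\alpha r<r+\alpha+\beta$. This threshold is sharp: at every parameter triple beyond it, some two-creator market cycles forever. Below the threshold, for almost every choice of ranking weights, all trajectories converge geometrically, including those in which creators die out.

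## 1 Introduction

A creator who gains exposure invests more in quality, attracts more engagement, and is ranked higher in the next round. When this loop is strong, a market can have many equilibria, and early accidents decide who leads. One then wants to know whether the competition is ever decided, or whether attention can keep moving between creators.

Zhu et al. (2025) and Anonymous (2027) model this loop and identify a potential behind it. The latter paper proves global convergence when the potential is convex (its Theorem 4) and local convergence near suitable interior minimizers (its Theorem 5). It leaves general non-convex potentials open, although these are the ones that produce path dependence. A potential alone does not answer the question, since even descent on a smooth function can wander forever along a continuum of stationary points (Absil et al., 2005).

We answer it with three contributions. First, we prove that the whole trajectory converges from every start, for arbitrary non-convex potentials, when current quality has more influence on exposure than past quality (Theorem 1). The limit is a market equilibrium and a KKT point, even on the boundary of the simplex. Second, we construct cycles whenever past quality has more influence, so the threshold is exact (Theorem 2, Corollary 1). Third, we prove geometric convergence for almost all ranking weights (Theorem 3). For convex potentials we also extend the known $O(1/T)$ bound for the delayed dynamic from averages to the last iterate (Theorem 4).

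### 1.1 Related Work

**Attention markets as optimization.** Zhu et al. (2023) related popularity dynamics with fixed qualities to convex mirror descent. Zhu et al. (2025) and Anonymous (2027) added creator responses and adaptive ranking. We take the model, the potential and the proximal form of the update from Anonymous (2027).

**Non-convex mirror descent.** Convergence of iterates is usually derived from a Kurdyka–Łojasiewicz inequality (Attouch et al., 2013). Chen & So (2026) obtain it for the entropy kernel, including boundary limits, when the objective is subanalytic, relatively smooth and continuously differentiable on the feasible set. Latafat et al. (2022) analyze aggregated Bregman methods through descent of an envelope function, an idea we also use. Our potential need not be subanalytic or twice differentiable, and its gradient may be unbounded. We use no gradient inequality.

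**Competition through a common signal.** Grossberg (1978) and Shih & Tseng (2009) prove consensus theorems for undelayed systems whose coordinates interact through one scalar. Closest to our proof are Pego (1992) and Park & Pego (2023). They show that bounded solutions of a finite, mass-conserving system $\dot u_j=-f(u_j)+\bar f$ converge, for $f$ locally Lipschitz and piecewise $C^1$. We follow their plan of using Sard's theorem to make the common scalar converge, and Appendix B.4 adapts the last step of Park & Pego.

Their middle step works near a smooth curve of equilibria. That is unavailable here: responses are merely continuous, the update has a delay, and nearly extinct creators keep perturbing the others. We show instead that a generic value of the scalar cannot be crossed *upward* infinitely often. This needs differentiability at only one point.

**Generic non-degeneracy.** Our rate proof uses the parametrization of Minty (1962), which Drusvyatskiy & Lewis (2011) applied to generic linear perturbations of convex and lower-$C^2$ functions.

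## 2 Two-sided Attention Markets

There are $n\ge2$ creators. Let $\Delta$ be the probability simplex and $\Delta^\circ$ its relative interior. The symbol $\propto$ means normalization to sum one, and $0^0=1$. The market starts from strictly positive popularity $\boldsymbol\phi^0$, visibility $\mathbf v^0$ and quality $\mathbf q^0$. In epoch $t\ge1$,

$$
v_j^{t}\propto\mu_j(q_j^{t-1})^\alpha(\phi_j^{t-1})^\beta,\qquad
s_j^t\propto v_j^t(\phi_j^{t-1})^r,\qquad
q_j^t=\zeta_j(s_j^t),\qquad
\phi_j^t\propto\begin{cases}s_j^tq_j^t&\text{(PR)},\\ (v_j^tq_j^t)^{1/(1-r)}&\text{(ER)}.\end{cases}\tag{1}
$$

Here $\mathbf s^t$ is exposure and $\boldsymbol\mu$ holds the ranking weights. The best response $\zeta_j$ is the inverse of creator $j$'s marginal cost. PR is *proportional response* and ER is *equilibrium response*. A fixed point $(\boldsymbol\phi,\mathbf v,\mathbf q)$ of (1) is a *two-sided attention market equilibrium* (2SAME).

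We keep the standing assumptions of Anonymous (2027):

- $0\le r<1$, $\alpha,\beta\ge0$ and $\boldsymbol\mu\in\Delta^\circ$.
- Each $\zeta_j:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\zeta_j(0)=0$ and $\int_0^1|\log\zeta_j|<\infty$.

Write $g_j=\log\zeta_j$ and $A=r+\alpha+\beta$. If $A=0$ then $\mathbf s^t\equiv\boldsymbol\mu$, so we assume $A>0$.

**Lemma 1** (Anonymous, 2027, Eqs. (7)–(8))**.** *For $t\ge2$,*

$$
\log s_j^{t+1}=\theta_j+b\log s_j^t+a_0\,g_j(s_j^t)+a_1\,g_j(s_j^{t-1})-\lambda_t,\tag{2}
$$

*where $\lambda_t$ is the normalizing constant, $\theta_j=\eta\log\mu_j$, and*

$$
\begin{aligned}
\text{PR:}&\quad \eta=1,&&b=r+\beta,&&a_0=A,&&a_1=0,\\
\text{ER:}&\quad \eta=\tfrac1{1-r},&&b=\eta\beta,&&a_0=\eta(A-\alpha r),&&a_1=\eta\alpha r.
\end{aligned}
$$

In both cases $a_0>0$ and $a_1,b\ge0$. We shift time so that (2) holds for $t\ge1$, and allow any $\mathbf s^0,\mathbf s^1\in\Delta^\circ$. All proofs are in the appendix.

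**Definition 1** (Criticality)**.** The dynamic is *subcritical* if $a_1<a_0$, *critical* if $a_1=a_0$, and *supercritical* if $a_1>a_0$.

## 3 The Potential Function and Descent in Attention Markets

Table 1 compares our results with the earlier guarantees.

*Table 1: Overview of results.*

| Setting | Anonymous (2027) | This paper |
|---|---|---|
| Non-convex; PR or subcritical ER | Local convergence | Global convergence (Theorem 1), geometric for almost all $\boldsymbol\mu$ (Theorem 3) |
| Non-convex; critical ER | Local convergence | Global convergence for absolutely continuous responses (Theorem 1) |
| Non-convex; supercritical ER | Local convergence | Cycles exist (Theorem 2) |
| Convex; general ER | $O(1/T)$ for averages | $O(1/T)$ for the last iterate (Theorem 4) |

Let $G(\mathbf s)=\sum_j\int_0^{s_j}g_j$, which is convex and continuous on $\Delta$. The potential of Anonymous (2027) is $\Phi_{\rm BR}=\Psi/\eta$, where

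$$
\Psi(\mathbf s)=-\langle\boldsymbol\theta,\mathbf s\rangle+(1-b)\sum_js_j\log s_j-(a_0+a_1)G(\mathbf s).\tag{3}
$$

Its partial derivatives are $\partial_j\Psi=1-b-B_j(s_j)$, where

$$
B_j(x)=\theta_j+(b-1)\log x+(a_0+a_1)g_j(x)\qquad(0<x\le1).
$$

Set $B_j(0)=\limsup_{x\downarrow0}B_j(x)\in[-\infty,\infty]$.

**Definition 2** (KKT point)**.** A point $\bar{\mathbf s}\in\Delta$ is a *KKT point* if, for some $\bar\lambda\in\mathbb R$, we have $B_j(\bar s_j)=\bar\lambda$ when $\bar s_j>0$ and $B_j(0)\le\bar\lambda$ when $\bar s_j=0$.

For $\mathbf u\in\Delta$ and $\mathbf s\in\Delta^\circ$, define the nonnegative quantities

$$
D(\mathbf u,\mathbf s)=G(\mathbf u)-G(\mathbf s)-\langle\nabla G(\mathbf s),\mathbf u-\mathbf s\rangle,\qquad
R(\mathbf u,\mathbf s)=a_0D(\mathbf u,\mathbf s)+b\,\mathrm{KL}(\mathbf u\|\mathbf s).
$$

**Lemma 2** (Descent without convexity)**.** *For every $t\ge1$ there is a number $M_t$ such that*

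$$
\Psi(\mathbf u)+R(\mathbf u,\mathbf s^t)+a_1D(\mathbf u,\mathbf s^{t-1})=M_t+\mathrm{KL}(\mathbf u\|\mathbf s^{t+1})\qquad\forall\,\mathbf u\in\Delta.\tag{4}
$$

*If $a_1\le a_0$, then $M_t$ is nonincreasing and $\mathbf s^{t+1}-\mathbf s^t\to\mathbf 0$.*

Identity (4) restates Proposition 2 of Anonymous (2027). The main work lies in passing from vanishing steps to a single limit.

## 4 An Economic Interpretation of the Threshold

Under ER, quality affects exposure twice. Current quality acts with weight $a_0$. The previous epoch's quality acts with weight $a_1$, because it set the visibility that social influence has since compounded into popularity. When this echo is the stronger effect, odd and even epochs can sustain different leaders.

PR has no echo and is always subcritical. ER is subcritical exactly when

$$
2\alpha r<r+\alpha+\beta.
$$

This holds whenever $r\le1/2$ or $\alpha\le1$. By Theorem 1 below, a platform can therefore guarantee convergence by choosing $\alpha\le1$, without knowing the creators' costs or the strength of social influence.

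## 5 Global and Local Convergence

### 5.1 Convergence on Non-Convex Landscapes

**Theorem 1** (Global convergence)**.** *Suppose the dynamic is subcritical, or that it is critical and every $\zeta_j$ is absolutely continuous. From every interior start, $\mathbf s^t$ converges to a KKT point of $\Phi_{\rm BR}$, and the market state $(\boldsymbol\phi^t,\mathbf v^t,\mathbf q^t)$ converges to a 2SAME.*

The equilibria need not be isolated, and the limit may lie on the boundary. Beyond the threshold, the conclusion fails even for identical creators with smooth responses.

**Theorem 2** (Cycles)**.** *Suppose $2\alpha r>r+\alpha+\beta$. There are $\varepsilon,K>0$ such that ER with two creators, $\boldsymbol\mu=(\frac12,\frac12)$ and $\zeta_1(x)=\zeta_2(x)=x^\varepsilon e^{K(x-1)}$ has an exposure orbit of minimal period two. If also $r+\beta<1$, the orbit can be chosen to attract a nonempty open set of initial market states.*

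The two theorems give an exact classification.

**Corollary 1.** *Fix $(r,\alpha,\beta)$. ER converges from every start in every market with absolutely continuous responses if and only if $2\alpha r\le r+\alpha+\beta$.*

We also obtain local convergence without the step-size or local convexity conditions in Theorem 5 of Anonymous (2027).

**Corollary 2** (Local convergence)**.** *Under the hypotheses of Theorem 1, let $\mathbf s^\sharp\in\Delta^\circ$ be a strict local minimizer of $\Phi_{\rm BR}$ that is isolated among KKT points. If $\mathbf s^0,\mathbf s^1$ are close enough to $\mathbf s^\sharp$, then $\mathbf s^t\to\mathbf s^\sharp$.*

### 5.2 Rates of Convergence

**Theorem 3** (Generic geometric convergence)**.** *Fix a subcritical dynamic and any responses $\zeta_j$. For Lebesgue-almost every $\boldsymbol\mu\in\Delta^\circ$, every trajectory satisfies $\|\mathbf s^t-\bar{\mathbf s}\|_2\le C\gamma^t$. The limit $\bar{\mathbf s}$ and the constants $C>0$ and $\gamma\in(0,1)$ may depend on the trajectory.*

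Some weights must be excluded, as Remark 1 in Appendix C.1 shows. Our last result holds on both sides of the threshold.

**Theorem 4** (Last iterate under convexity)**.** *Suppose $\Phi_{\rm BR}$ is convex on $\Delta$, with minimizer $\mathbf s^\star$. For ER with any $(r,\alpha,\beta)$ and every $T\ge1$,*

$$
\Phi_{\rm BR}(\mathbf s^{T+1})-\Phi_{\rm BR}(\mathbf s^\star)\le\frac{2(1-r)}{T}\Big[\mathrm{KL}(\mathbf s^\star\|\mathbf s^1)+\mathrm{KL}(\mathbf s^\star\|\mathbf s^0)\Big].
$$

## 6 Conclusion

Non-convexity can make the outcome of an attention market depend on its history, but below an explicit threshold on delayed quality feedback the market always settles. Above the threshold it can cycle.

One case remains open: critical ER with responses that are not absolutely continuous. Our limits need not be local minimizers, since a market may start at a saddle. Which equilibrium is selected, and how finite-population noise affects the selection, are natural next questions.

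---

# Proofs for This Paper

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

By (1), $s_j^{t+1}\propto\mu_j(q_j^t)^\alpha(\phi_j^t)^{r+\beta}$. For PR, substitute $\phi_j^t\propto s_j^tq_j^t$. For ER, substitute $\phi_j^t\propto(v_j^tq_j^t)^\eta$ and then use

$$
(v_j^t)^{r+\beta}=C_t\,(s_j^t)^\beta\big(\mu_j(q_j^{t-1})^\alpha\big)^r,\tag{5}
$$

where $C_t>0$ does not depend on $j$. Identity (5) holds for both dynamics, by eliminating $\phi_j^{t-1}$ from the first two rules in (1). □

### A.2 Proof of Lemma 2

Expand the left side of (4). The terms $G(\mathbf u)$ cancel. Up to a constant, what remains is

$$
\sum_ju_j\Big[\log u_j-\theta_j-b\log s_j^t-a_0g_j(s_j^t)-a_1g_j(s_j^{t-1})\Big]=\mathrm{KL}(\mathbf u\|\mathbf s^{t+1})-\lambda_t.
$$

This proves (4). Taking $\mathbf u=\mathbf s^{t+1}$ at times $t$ and $t+1$ gives

$$
M_t\ge\Psi(\mathbf s^{t+1})+R(\mathbf s^{t+1},\mathbf s^t),\tag{6}
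$$

$$
M_{t+1}+\mathrm{KL}(\mathbf s^{t+1}\|\mathbf s^{t+2})=\Psi(\mathbf s^{t+1})+a_1D(\mathbf s^{t+1},\mathbf s^t).\tag{7}
$$

If $a_1\le a_0$, then $a_1D\le R$, so $M_{t+1}+\mathrm{KL}(\mathbf s^{t+1}\|\mathbf s^{t+2})\le M_t$. Since $M_t\ge\min_\Delta\Psi>-\infty$, these divergences are summable. Pinsker's inequality finishes the proof. □

## B Proof of Theorem 1

Sections B.1 and B.2 prepare the tools. We then show that $\lambda_t$ converges (B.3), that $\mathbf s^t$ converges (B.4), and that the limit is an equilibrium (B.5).

### B.1 Two lemmas on sequences

For a bounded sequence $h=(h^t)_{t\in\mathbb Z}$ in a Euclidean space and a number $\rho>1$, put

$$
[h]_t=\max_{|i-t|\le1}|h^i|,\qquad N_t(h)=\sup_{i\in\mathbb Z}\rho^{-|i-t|}|h^i|.
$$

Then $[h]_t\le\rho N_t(h)$ and $N_i(h)\le\rho^{|i-t|}N_t(h)$. The first lemma is a standard hyperbolicity estimate.

**Lemma 3.** *Let $L(w)=L_{-1}w^{-1}+L_0+L_1w$ be a square matrix function that is invertible for all complex $w$ with $|w|=1$. Write $(Lh)^t=L_{-1}h^{t-1}+L_0h^t+L_1h^{t+1}$. There are $\rho>1$ and $C,\varepsilon_0>0$, depending only on $L$, with the following property. If $h$ and $f$ are bounded and*

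$$
|(Lh)^t|\le|f^t|+\varepsilon_0[h]_t\qquad\forall t\in\mathbb Z,
$$

*then $N_t(h)\le C\,N_t(f)$ for all $t$.*

*Proof.* On an annulus around the unit circle, $L(w)^{-1}$ has a Laurent expansion $\sum_iK_iw^i$. Choose $\rho>1$ with $C_0=\sum_i\|K_i\|\rho^{|i|}<\infty$. For bounded $h$ we have $h^t=\sum_iK_i(Lh)^{t+i}$. Hence

$$
N_t(h)\le C_0N_t(Lh)\le C_0N_t(f)+C_0\varepsilon_0\rho\,N_t(h).
$$

Take $\varepsilon_0=1/(2C_0\rho)$ and $C=2C_0$. □

The second lemma says that a sequence cannot pass from negative to positive by small relative increases, even if it may decrease arbitrarily.

**Lemma 4.** *Let $\rho>1$ and $0<\varepsilon<(\rho-1)/\rho^2$. Let $W$ be a real sequence that equals a negative constant near $-\infty$ and a positive constant near $+\infty$. Then $W^{t+1}-W^t>\varepsilon N_t(W)$ for some $t$.*

*Proof.* Suppose not, and write $N_t=N_t(W)>0$. Call $t$ a *peak* if $|W^t|=N_t$. The supremum defining $N_t$ is attained. Any index $i$ attaining it is a peak, because $N_i\le\rho^{|i-t|}N_t=|W^i|$.

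Every $t$ with $|t|$ large is a peak. So there are peaks $\tau<\tau'$ with $W^\tau<0<W^{\tau'}$ and no peak between them. The assumed bound on increments gives

$$
-W^{\tau+1}\ge(1-\varepsilon)N_\tau>N_\tau/\rho,\qquad W^{\tau'-1}\ge(1-\varepsilon\rho)N_{\tau'}>N_{\tau'}/\rho.
$$

In particular $\tau+1<\tau'$. For $\tau<t<\tau'$, the supremum $N_t$ is attained at some $i\le\tau$ or $i\ge\tau'$. Therefore $|W^t|\le N_t\le\max(N_\tau,N_{\tau'})/\rho$. This contradicts one of the two displayed inequalities. □

### B.2 Regular levels

We use the following consequence of Rademacher's theorem and the area formula (Evans & Gariepy, 1992, Chapter 3).

**Fact (S).** *A locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere and sends null sets to null sets. The points where its derivative is singular have a null image.*

Let $\chi_j(x)=\log x+g_j(x)$. This is an increasing homeomorphism from $(0,1]$ onto a half-line.

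**Lemma 5.** *Almost every $\ell\in\mathbb R$ has the following property. For every $j$ and every $z\in(0,1]$ with $B_j(z)=\ell$, there is $p\in[0,1]$ such that*

$$
\sigma:=(b-1)p+(a_0+a_1)(1-p)\ne0
$$

*and, with $\xi=\chi_j(x)-\chi_j(z)$, as $x\to z$,*

$$
\begin{aligned}
\log x-\log z&=p\xi+o(\xi),& g_j(x)-g_j(z)&=(1-p)\xi+o(\xi),\\
x-z&=zp\xi+o(\xi),& B_j(x)-\ell&=\sigma\xi+o(\xi).
\end{aligned}\tag{8}
$$

*If $\zeta_j$ is absolutely continuous, we may also require $p>0$.*

*Proof.* As functions of $\chi_j(x)$, both $\log x$ and $g_j(x)$ are increasing, and they add up to the identity. So both are 1-Lipschitz, and $B_j$ is Lipschitz in this variable. Let $p$ be the derivative of $\log x$ in this variable. By (S), $B_j$ maps the points where $p$ does not exist or $\sigma=0$ to a null set. Exclude this set and the value $B_j(1)$.

By (S) again, the points $z$ with $p=0$ form a null subset of $(0,1)$. If $\zeta_j$ is absolutely continuous, then $B_j$ is locally absolutely continuous in $x$. It maps this subset to a null set, which we also exclude. □

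Call such an $\ell$ *regular*. By (8), no $B_j$ equals a regular value throughout an interval.

### B.3 Convergence of the normalizing constant

Rewrite (2) as

$$
B_j(s_j^t)-\lambda_t=\big[\log s_j^{t+1}-\log s_j^t\big]+a_1\big[g_j(s_j^t)-g_j(s_j^{t-1})\big].\tag{9}
$$

Lemma 2 and uniform continuity on compact subsets of $(0,1]$ give:

**(V)** For each $\delta>0$, both brackets in (9) tend to zero along the times with $s_j^t\ge\delta$.

At each time some creator has $s_j^t\ge1/n$. Applying (V) to this creator at times $t$ and $t+1$ shows that $\lambda_t$ is bounded and $\lambda_{t+1}-\lambda_t\to0$.

**Proposition 1.** *Under the hypotheses of Theorem 1, $\lambda_t$ converges.*

*Proof.* Suppose not, and fix a regular $\ell$ with $\liminf\lambda_t<\ell<\limsup\lambda_t$.

**Step 1: upcrossings near one point.** For each large $k$, choose a window $[t_k,t_k']$ with $t_k\ge k$ and

$$
\lambda_{t_k}\le\ell-\tfrac1k,\qquad\lambda_{t_k'}\ge\ell+\tfrac1k,\qquad|\lambda_t-\ell|\le\tfrac2k\quad(t_k\le t\le t_k').
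$$

By (V), we can take it so late that both brackets in (9) have absolute value at most $1/k^2$ whenever $t\ge t_k$ and $s_j^t\ge1/k$.

Pass to a subsequence with $\mathbf s^{t_k}\to\mathbf z$. Then $\mathbf s^t\to\mathbf z$ uniformly over the windows. Otherwise some coordinate $s_j^t$ would cross a fixed open interval in infinitely many windows. Its steps vanish, so (V) would give $B_j=\ell$ throughout that interval, contradicting regularity.

Let $J=\{j:z_j>0\}$. By (V), $B_j(z_j)=\ell$ for $j\in J$. Let $p_j,\sigma_j$ be given by Lemma 5. In the critical case all $p_j$ are positive.

**Step 2: linearization.** Freeze the trajectory outside the $k$-th window. That is, for $t\in\mathbb Z$ let $\pi(t)$ be the nearest point of $[t_k,t_k']$, and for $j\in J$ define

$$
\xi_j^t=\chi_j(s_j^{\pi(t)})-\chi_j(z_j),\qquad y^t=\lambda_{\pi(t)}-\ell,\qquad Z_j^t=p_j\xi_j^t+a_1(1-p_j)\xi_j^{t-1}.
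$$

Put $h^t=((\xi_j^t)_{j\in J},y^t)$. In the rest of this proof, $o(\cdot)$ refers to $k\to\infty$ and is uniform in $t\in\mathbb Z$.

The frozen trajectory satisfies (9) exactly for $t_k<t<t_k'$. At all other times the error is at most $(1+a_1)/k^2\le(1+a_1)|y^t|/k$. Hence (8) gives

$$
\sigma_j\xi_j^t-y^t-(Z_j^{t+1}-Z_j^t)=o([h]_t)\qquad(j\in J).\tag{10}
$$

About the creators outside $J$ we use only that their exposures are nonnegative. This gives $\sum_{j\in J}(s_j^{\pi(t)}-z_j)\le0$, and so

$$
\sum_{j\in J}z_jp_j\xi_j^t\le o([h]_t).\tag{11}
$$

**Step 3: a quantity that can barely increase.** On each tail, $t<t_k$ or $t>t_k'$, we have $h^{t-1}=h^t=h^{t+1}$. Since $\sigma_j\neq0$, (10) there gives $|h^t|=O(|y^t|)$, and then

$$
\xi_j^t=(1/\sigma_j+o(1))\,y^t.\tag{12}
$$

Put $\omega_j=z_jp_j/\sigma_j$, which does not depend on $k$. Substitute (12) into (11) on both tails. As $y^t$ is negative on one and positive on the other,

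$$
\sum_{j\in J}\omega_j=0.\tag{13}
$$

Some $p_j$ is positive. Otherwise every $\sigma_j$ equals $a_0+a_1>0$, and (12) on the right tail gives $s_j^{t_k'}>z_j$ for all $j\in J$. This is impossible because $\sum_Jz_j=1$.

Define $W^t=\sum_{j\in J}\omega_jZ_j^t$. Multiply (10) by $\omega_j$, sum over $J$, and use (11) and (13):

$$
W^{t+1}-W^t\le o([h]_t).\tag{14}
$$

On the tails, (12) gives $W^t=(\Lambda+o(1))y^t$, where

$$
\Lambda=\sum_{j\in J}\frac{z_jp_j\,\big(p_j+a_1(1-p_j)\big)}{\sigma_j^2}>0.
$$

So for large $k$, $W$ is a negative constant on the left tail and a positive constant on the right tail.

**Step 4: $W$ controls $h$.** Let $(Lh)^t$ consist of the left sides of (10) together with $W^t$. This operator has the form in Lemma 3 and does not depend on $k$. We check that $L(w)$ is invertible for $|w|=1$. Set

$$
d_j(w)=p_j+\frac{a_1(1-p_j)}{w},\qquad P_j(w)=\sigma_j-(w-1)d_j(w)=(b-w)p_j+\Big(a_0+\frac{a_1}w\Big)(1-p_j).
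$$

A complex vector $(\xi,y)$ lies in the kernel of $L(w)$ exactly when

$$
P_j(w)\xi_j=y\quad(j\in J),\qquad\sum_{j\in J}\omega_jd_j(w)\xi_j=0.
$$

If $w=1$, these equations say $\xi_j=y/\sigma_j$ and $\Lambda y=0$, so the vector is zero.

Now let $w\ne1$. By the kernel equations and (13),

$$
\sum_jz_jp_j\xi_j=\sum_j\omega_j\big(y+(w-1)d_j(w)\xi_j\big)=0.
$$

It follows that

$$
\sum_jz_jp_j|\xi_j|^2P_j(w)=y\,\overline{\sum_jz_jp_j\xi_j}=0.
$$

The numbers $P_j(w)$ with $p_j>0$ lie strictly on one side of a line through the origin, because

$$
\operatorname{Im}P_j(w)=-\big(p_j+a_1(1-p_j)\big)\operatorname{Im}w,\qquad P_j(-1)=(1+b)p_j+(a_0-a_1)(1-p_j)>0.
$$

Hence $\xi_j=0$ whenever $p_j>0$. There is such a $j$, so $y=0$. An index with $p_j=0$ occurs only when $a_1<a_0$. For it, $P_j(w)=a_0+a_1/w\ne0$, so again $\xi_j=0$. Thus $L(w)$ is invertible.

**Step 5: contradiction.** By (10), $|(Lh)^t|\le|W^t|+o([h]_t)$. For large $k$, Lemma 3 gives $[h]_t\le\rho C\,N_t(W)$, with $\rho$ and $C$ independent of $k$. Then (14) becomes $W^{t+1}-W^t\le o(1)\,N_t(W)$ for all $t$. This contradicts Lemma 4. □

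### B.4 Convergence of exposures

This step adapts the argument of Park & Pego (2023, Section 3). Let $\bar\lambda=\lim\lambda_t$ and $I_j=[\liminf s_j^t,\limsup s_j^t]$. Since steps vanish, each interior point of $I_j$ is a cluster value of $s_j^t$. By (V), $B_j=\bar\lambda$ on $\operatorname{int}I_j$.

Suppose $\mathbf s^t$ does not converge. Choose a cluster point $\mathbf z$ for which $E=\{j:z_j\in\operatorname{int}I_j\}$ has the largest size. Then $E\neq\emptyset$. Choose $\delta>0$ smaller than the length of every nondegenerate $I_j$, with $[z_j-\delta,z_j+\delta]\subset\operatorname{int}I_j$ for $j\in E$.

Take $t_k\to\infty$ with $\mathbf s^{t_k}\to\mathbf z$. Let $t_k'$ be the first later time with $\|\mathbf s^t-\mathbf z\|_\infty\ge\delta$, which exists since $E\ne\emptyset$. Along a subsequence, $\mathbf s^{t_k'}\to\mathbf z'$ with $\|\mathbf z'-\mathbf z\|_\infty=\delta$.

For $j\in E$ we have $z_j'\in\operatorname{int}I_j$. By maximality, for $j\notin E$ both $z_j$ and $z_j'$ are endpoints of $I_j$. The choice of $\delta$ forces them to be equal.

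For $j\in E$, sum (9) over $t_k\le t<t_k'$. The left side is $\sum_t(\bar\lambda-\lambda_t)$, the same for all $j\in E$. The right side telescopes and tends to $\psi_j(z_j')-\psi_j(z_j)$, where $\psi_j(x)=\log x+a_1g_j(x)$ is strictly increasing. So the differences $z_j'-z_j$, $j\in E$, are all positive, all negative, or all zero. They sum to zero, so $\mathbf z'=\mathbf z$, a contradiction.

### B.5 Identification of the limit

Let $\bar{\mathbf s}=\lim\mathbf s^t$. If $\bar s_j>0$, then $B_j(\bar s_j)=\bar\lambda$ by (V).

Suppose $\bar s_j=0$ and $B_j(0)>\ell>\bar\lambda$ for some $\ell$. Choose $T$ with $\lambda_t\le\ell$ for $t\ge T$. Then choose $0<x<\min(s_j^{T-1},s_j^T)$ with $B_j(x)\ge\ell$. If $t\ge T$ and $s_j^{t-1},s_j^t\ge x$, then (2) gives

$$
\log s_j^{t+1}\ge\log x+B_j(x)-\lambda_t\ge\log x.
$$

By induction $\bar s_j\ge x$, a contradiction. So $\bar{\mathbf s}$ is a KKT point.

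The qualities $q_j^t=\zeta_j(s_j^t)$ converge by continuity. The visibilities converge by (5) if $r+\beta>0$, and directly by (1) if $r=\beta=0$. The popularities then converge by (1). In each of these formulas, the unnormalized weights have positive limits on the support of $\bar{\mathbf s}$, so no normalizer vanishes. For the same reason the update (1) is continuous at the limit state, which is therefore a fixed point. This proves Theorem 1. □

## C Remaining Proofs for Section 5

### C.1 Proof of Theorem 2

Here $a_1>a_0$, so $\alpha,r>0$. The stated response satisfies the standing assumptions. With $y_t=\log(s_1^t/s_2^t)$, recurrence (2) becomes

$$
y_{t+1}=by_t+a_0F(y_t)+a_1F(y_{t-1}),\qquad F(y)=\varepsilon y+K\tanh(y/2).\tag{15}
$$

Let $m=(1+b)/(a_1-a_0)$. Take any $Y>0$ and $0<\varepsilon<m$, and set $K=(m-\varepsilon)Y/\tanh(Y/2)$. Then $F(\pm Y)=\pm mY$, so $y_t=(-1)^tY$ solves (15). Moreover,

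$$
F'(\pm Y)=\varepsilon+(m-\varepsilon)\frac{Y}{\sinh Y}.
$$

If $r+\beta<1$, then $b<1$. For small $\varepsilon$ and large $Y$, there is then $\vartheta<1$ with $b+(a_0+a_1)F'\le\vartheta$ near $\pm Y$. By the mean value theorem, small errors $e_t=|y_t-(-1)^tY|$ satisfy $e_{t+1}\le\vartheta\max(e_t,e_{t-1})$. So the orbit is attracting.

It remains to realize these exposures from an initial market state. Use the time indexing of (1). Let $Q$, $P$ and $V=\alpha Q+\beta P$ be the log-ratios of the two coordinates of $\mathbf q^0$, $\boldsymbol\phi^0$ and $\mathbf v^1$. Then

$$
y_1=V+rP,\qquad y_2=\alpha F(y_1)+\eta(r+\beta)\big(V+F(y_1)\big).
$$

As $\alpha,r>0$, the map $(Q,P)\mapsto(y_1,y_2)$ is a homeomorphism of $\mathbb R^2$. □

**Remark 1.** Equation (15) also holds for PR in this market. For $\varepsilon=K=1$, $r=\beta=0$ and $\alpha=2/3$, it reads $y_{t+1}=y_t-y_t^3/36+O(y_t^5)$. Small nonzero solutions decay as $\Theta(t^{-1/2})$. So Theorem 3 cannot hold for all $\boldsymbol\mu$.

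### C.2 Proof of Corollary 2

Take a closed ball $U\subset\Delta^\circ$ around $\mathbf s^\sharp$ in which it is the only minimizer and the only KKT point. The update is continuous and sends $(\mathbf s^\sharp,\mathbf s^\sharp)$ to $\mathbf s^\sharp$. So it maps $U'\times U'$ into $U$ for some smaller open ball $U'$ around $\mathbf s^\sharp$.

Let $m=\min_{U\setminus U'}\Psi>\Psi(\mathbf s^\sharp)$. For close enough starts, (4) gives $M_1\le\Psi(\mathbf s^1)+a_1D(\mathbf s^1,\mathbf s^0)<m$. Then $\Psi(\mathbf s^{t+1})\le M_t<m$ for all $t$, so by induction the trajectory stays in $U'$. By Theorem 1 it converges to a KKT point in $U$, which must be $\mathbf s^\sharp$. □

### C.3 Proof of Theorem 3

Adding a constant to all $\theta_j$ does not change the exposures. It therefore suffices to prove the claim for almost every $\boldsymbol\theta\in\mathbb R^n$.

**Step 1: Lipschitz coordinates on a face.** For nonempty $J\subseteq\{1,\dots,n\}$, let $F_J=\{\mathbf s\in(0,1]^J:\sum_js_j=1\}$. Suppose $|J|\ge2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\mathcal T=\{\xi:\sum_j\xi_j=0\}$, and define

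$$
\mathcal M(\mathbf s)=\Pi\big(\mathbf s+g(\mathbf s)\big),\qquad g(\mathbf s)=(g_j(s_j))_{j\in J}.
$$

On $F_J$, monotonicity of the $g_j$ gives

$$
\langle\mathcal M(\mathbf s)-\mathcal M(\mathbf s'),\mathbf s-\mathbf s'\rangle\ge|\mathbf s-\mathbf s'|^2.\tag{16}
$$

So $\mathcal M$ is injective on $F_J$, its image $O\subset\mathcal T$ is open by invariance of domain, and its inverse $S:O\to F_J$ is 1-Lipschitz.

The point $S(\xi)$ is the unique maximizer of $\langle\xi,\mathbf s\rangle-\frac12|\mathbf s|^2-G(\mathbf s)$ on the closed face. Thus $\Pi S$ is the gradient of the maximum value. Hence, almost everywhere, the derivative $P=S'(\xi):\mathcal T\to\mathcal T$ exists and is symmetric. At such points, (16) gives $P-P^2\succeq0$.

Define the locally Lipschitz map $\Gamma:O\to\mathcal T$ by

$$
\Gamma(\xi)=(1-b)\,\Pi\log S(\xi)-(a_0+a_1)\big(\xi-\Pi S(\xi)\big).
$$

It does not depend on $\boldsymbol\theta$. Call $\mathbf s\in F_J$ *balanced* if $B_j(s_j)$ is the same for all $j\in J$. This is equivalent to $\Gamma(\mathcal M(\mathbf s))=\Pi\boldsymbol\theta_J$.

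**Step 2: generic weights.** By (S), for almost every $\boldsymbol\theta_J$, the derivative $P$ exists and is symmetric at every solution of $\Gamma(\xi)=\Pi\boldsymbol\theta_J$, and $\Gamma'$ is invertible there. Balanced points are then isolated, so there are countably many. For $|J|=1$ there is just one.

For $i\notin J$, consider the set of $\boldsymbol\theta$ for which some balanced point of $F_J$ has common value $B_i(0)$. This set is a projection of a closed subset of $F_J\times\mathbb R^n$, so it is measurable. The difference $B_i(0)-\theta_i$ is a fixed extended real number. Hence for almost every $\boldsymbol\theta_J$ only countably many $\theta_i$ occur, and the set is null by Fubini's theorem.

Discard these null sets for all $J$ and $i$. Take any trajectory, and let $\bar{\mathbf s}$ be its limit from Theorem 1, with support $J$ and multiplier $\bar\lambda$. Then $B_i(0)<\bar\lambda$ for all $i\notin J$.

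**Step 3: vanishing creators.** For $i\notin J$, the left side of (9) is eventually at most some $-\delta<0$. Summing gives

$$
\log s_i^t+a_1g_i(s_i^{t-1})\le C_1-\delta t.
$$

Since $\lambda_t$ is bounded and both $\log x$ and $g_i(x)$ are nonpositive, (2) also gives $\log s_i^t\le C_2+a_0g_i(s_i^{t-1})$. Together these yield $(1+a_1/a_0)\log s_i^t\le C_3-\delta t$. So

$$
m_t:=\sum_{i\notin J}s_i^t=O(\gamma_0^t)\qquad\text{for some }\gamma_0\in(0,1).
$$

If $|J|=1$, the proof is complete.

**Step 4: surviving creators.** Let $|J|\ge2$. Starting from $\mathbf s_J^t$, raise all the numbers $s_j+g_j(s_j)$ by a common amount until the coordinates $s_j$ sum to one. This happens before any coordinate reaches one. The resulting point $\hat{\mathbf s}^t\in F_J$ satisfies $|\hat{\mathbf s}^t-\mathbf s_J^t|\le m_t$ and $\mathcal M(\hat{\mathbf s}^t)=\mathcal M(\mathbf s_J^t)$.

Put $\xi^t=\mathcal M(\mathbf s_J^t)-\mathcal M(\bar{\mathbf s}_J)$, which tends to zero. Let $P=S'(\mathcal M(\bar{\mathbf s}_J))$, and let $H=\Pi\operatorname{diag}(1/\bar s_j)$, a positive definite operator on $\mathcal T$. Up to errors $o(|\xi^t|)+O(m_t)$,

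$$
\mathbf s_J^t-\bar{\mathbf s}_J=P\xi^t,\qquad
\Pi\big(g(\mathbf s_J^t)-g(\bar{\mathbf s}_J)\big)=(I-P)\xi^t,\qquad
\Pi(\log\mathbf s_J^t-\log\bar{\mathbf s}_J)=HP\xi^t.
$$

Apply $\Pi$ to (2) and subtract the same equation at the limit. This gives

$$
(L\xi)^t=o([\xi]_t)+O(\gamma_0^t),\qquad L(w)=(w-b)HP-(a_0+a_1/w)(I-P).
$$

The matrix $L(1)=\Gamma'(\mathcal M(\bar{\mathbf s}_J))$ is invertible. Let $|w|=1$, $w\ne1$ and $L(w)e=0$. The Hermitian product with $Pe$ gives

$$
(w-b)X=(a_0+a_1/w)Y,\qquad X=\langle HPe,Pe\rangle\ge0,\quad Y=\langle(P-P^2)e,e\rangle\ge0.
$$

If $w$ is not real, the imaginary parts give $X+a_1Y=0$. If $w=-1$, then $(1+b)X+(a_0-a_1)Y=0$. In both cases $X=0$, so $Pe=0$. Then $(a_0+a_1/w)e=0$, and $e=0$ because $a_1<a_0$. So Lemma 3 applies to $L$.

Fix a large $t_0$. Let $h^t=\xi^t$ for $t\ge t_0$ and $h^t=0$ otherwise. The inequality in Lemma 3 holds with $f^t=C_4\gamma_0^t$ for $t\ge0$ and $f^t=0$ for $t<0$, where $C_4$ is large enough to cover $t=t_0-1$ and $t=t_0$. With $\gamma=\max(\gamma_0,1/\rho)$, we get $|\xi^t|\le CN_t(f)\le CC_4\gamma^t$ for $t\ge t_0$. Finally, $\|\mathbf s^t-\bar{\mathbf s}\|_2\le|\xi^t|+2m_t$. □

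### C.4 Proof of Theorem 4

Subtract a constant from $\Psi$ and $M_t$ so that $\Psi(\mathbf s^\star)=0$. Then $M_t\ge0$ by (6). Convexity makes the Bregman divergence of $\Psi$ nonnegative, which by (3) means

$$
R+a_1D=(a_0+a_1)D+b\,\mathrm{KL}\le\mathrm{KL}.\tag{17}
$$

We first recover the telescoping bound of Anonymous (2027, Lemma 6). Define

$$
\mathcal E_t=R(\mathbf s^\star,\mathbf s^t)+a_1D(\mathbf s^\star,\mathbf s^t)+a_1D(\mathbf s^\star,\mathbf s^{t-1}).
$$

Taking $\mathbf u=\mathbf s^\star$ in (4) and using (17) gives $M_t\le\mathcal E_t-\mathcal E_{t+1}$. Hence

$$
\sum_{t\ge1}M_t\le\mathcal E_1\le\mathrm{KL}(\mathbf s^\star\|\mathbf s^1)+\mathrm{KL}(\mathbf s^\star\|\mathbf s^0).
$$

We next find a monotone combination of the $M_t$, valid even when $a_1>a_0$. Set $\kappa=b+a_0/(a_0+a_1)$. By (17), $R\le\kappa\,\mathrm{KL}$ and $\kappa a_1D\le R$. Identity (4) at time $t+2$ with $\mathbf u=\mathbf s^{t+1}$ gives

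$$
M_{t+2}\le\Psi(\mathbf s^{t+1})+\kappa\,\mathrm{KL}(\mathbf s^{t+1}\|\mathbf s^{t+2}).
$$

Add $\kappa$ times (7), then use (6):

$$
M_{t+2}+\kappa M_{t+1}\le(1+\kappa)\Psi(\mathbf s^{t+1})+R(\mathbf s^{t+1},\mathbf s^t)\le(1+\kappa)M_t.
$$

So $V_t=M_{t+1}+(1+\kappa)M_t$ is nonincreasing, and $TV_T\le\sum_{t=1}^TV_t\le(2+\kappa)\mathcal E_1$. Therefore

$$
\Psi(\mathbf s^{T+1})\le M_T\le\frac{V_T}{1+\kappa}\le\frac{2\mathcal E_1}{T}.
$$

Dividing by $\eta=1/(1-r)$ proves the theorem. □
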